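# Noisy group testing at capacity: the second-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive group testing with $k=\lceil n^\theta\rceil$ infected individuals among $n$, where the results pass through a fixed noisy channel with finite output alphabet and capacity $C$. We ask how many tests beyond $\ln\binom nk/C$ are needed to attain a fixed error probability, allowing all test designs and all decoders, efficient or not. For exact recovery and $\theta$ below an explicit value $\theta_{\rm cap}$, the answer is the sum of two terms. One is the dispersion term of channel coding. The other is $k(k/n)^\gamma$, up to a polylogarithmic factor, with an explicit exponent $\gamma$. Hence the normal approximation is valid up to a critical $\theta$ and fails between that value and $\theta_{\rm cap}$. The latter range is non-empty, for example, on the $Z$-channel with sensitivity $0.9$. We prove corresponding bounds for approximate recovery for all $0<\theta<1$. We also show that below capacity a term of the same form is the information lost by testing non-adaptively.

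*MSC: 62B10, 68P30, 68R05, 94A24*

## 1. Introduction

### 1.1. Background and motivation

In group testing we search for a set $S$ of $k$ infected individuals in a population $V$ of size $n$. A test is a subset of $V$, and it is *actually positive* if it meets $S$. We observe its result only through a noisy channel. A *test design* is a family $F$ of $m$ tests, all chosen in advance. Throughout, $k=\lceil n^\theta\rceil$ for a fixed $0<\theta<1$, the set $S$ is uniformly random, and
$$L=\ln\binom nk,\qquad \Lambda=\ln(n/k).$$

Coja-Oghlan, Hahn-Klimroth, Hintze, Kaaser, Krieg, Rolvien and Scheftelowitsch [8] proved that on a binary channel of capacity $C$, about $L/C$ tests are necessary and sufficient to find $S$ up to $o(k)$ errors. For small $\theta$ this many tests even suffice to find $S$ exactly. To first order, then, a test design can be as good as the best error-correcting code with $\binom nk$ codewords.

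Yet a design is a very special code. We choose only $n$ columns, and the codewords are their $k$-fold unions. Does this restriction cost anything? The first-order results cannot tell. The natural benchmark is the normal approximation [14, 18], by which the shortest code with error probability $\varepsilon$ has a length $m$ satisfying
$$Cm=L+(z_\varepsilon+o(1))\,\sigma\sqrt{L/C}.\tag{1.1}$$
Here $\sigma^2$ is the channel dispersion and $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$ is a standard normal quantile.

We show that the restriction does have a cost, and we determine it up to a polylogarithmic factor. The cost can exceed the dispersion term by a power of $n$. It arises because no design of the relevant size can make its test results independent.

A *channel* is a pair $W_0\neq W_1$ of distributions on a finite set $\mathcal Y$. Independently for all tests $a$, the displayed result $Y_a$ has law $W_1$ if $a$ is actually positive and law $W_0$ otherwise. The model of [8] is the case $|\mathcal Y|=2$. We assume that every symbol is possible under $W_0$ or $W_1$. We also assume that the channel is *noisy*, meaning that some symbol is possible under both. For $0\le v\le1$ let
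$$q_v=vW_0+(1-v)W_1,\qquad I(v)=vD_{\rm KL}(W_0\|q_v)+(1-v)D_{\rm KL}(W_1\|q_v).$$
Let $\pi\in(0,1)$ be the unique maximiser of $I$, and put
$$C=I(\pi),\quad q=q_\pi,\quad d=-\ln\pi,\quad \ell=W_1/q,$$
$$\sigma^2=\pi\operatorname{Var}_{W_0}\ln\frac{W_0}q+(1-\pi)\operatorname{Var}_{W_1}\ln\frac{W_1}q .$$
Our results involve two further parameters. With $\psi(\rho)=\ln\sum_yW_1(y)\ell(y)^\rho$ and $0<c\le1/C$ define
$$\gamma(c)=\max_{0\le\rho\le1}\{\rho-cd\,\psi(\rho)\},\qquad R_c=k(k/n)^{\gamma(c)},\tag{1.2}$$
$$\kappa=\sup_{0<s<1}\Big\{-\frac dC\ln\Big(1-\pi+\pi\sum_yW_0(y)^sW_1(y)^{1-s}\Big)-s\Big\}.\tag{1.3}$$
We abbreviate $\gamma=\gamma(1/C)$ and $R=R_{1/C}$. Lemma 1.5 shows that $\sigma,\kappa>0$ and $0<\gamma(c)<1$.

### 1.2. Approximate recovery

Let $m^*(t,\varepsilon)$ be the least $m$ for which some design with $m$ tests and some decoder $\hat S$ achieve $\mathbb P[|\hat S\triangle S|\le t]\ge1-\varepsilon$.

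**Theorem 1.1.** *For any noisy channel, $0<\theta,\varepsilon<1$ and $\tau>0$ there is $K>0$ such that for all integers $t\geq0$ with $t+1\ge k(k/n)^{\kappa-\tau}$,*
$$C\,m^*(t,\varepsilon)\le L+(z_\varepsilon+o(1))\,\sigma\sqrt{L/C}+KR .$$

The decoder behind Theorem 1.1 uses exhaustive search. The main contribution of the paper is the matching lower bound, which holds for every design.

**Theorem 1.2.** *For any noisy channel and $0<\theta,\varepsilon<1$ there is $K>0$ such that for all integers $0\le t\le k/\ln n$,*
$$C\,m^*(t,\varepsilon)\ge L+(z_\varepsilon-o(1))\,\sigma\sqrt{L/C}+\frac R{\ln^Kn}-t\ln(n+1).$$

### 1.3. Exact recovery

Taking $t=0$ reveals a phase transition. Let
$$\theta_{\rm cap}=\frac\kappa{1+\kappa},\qquad\theta_{\rm disp}=\frac{2\gamma}{1+2\gamma}.$$
For binary outputs, $\theta<\theta_{\rm cap}$ is the Chernoff form of the local stability condition under which the exact recovery algorithm of [8] reaches capacity. Our proofs do not use this fact.

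**Theorem 1.3.** *Fix a noisy channel, $0<\varepsilon<1$ and $0<\theta<\theta_{\rm cap}$.*

1. *If $\theta\le\theta_{\rm disp}$, then $m=m^*(0,\varepsilon)$ satisfies the normal approximation (1.1).*
2. *If $\theta>\theta_{\rm disp}$, then (1.1) fails. Instead, for some $K>0$ and all large $n$,*
$$\frac{k(k/n)^\gamma}{\ln^Kn}\le C\,m^*(0,\varepsilon)-\ln\binom nk\le K\,k(k/n)^\gamma .$$

We make no claim about the second-order term of exact recovery for $\theta\ge\theta_{\rm cap}$.

### 1.4. The information in $m$ tests

The second case of Theorem 1.3 occurs only if $\kappa>2\gamma$. The underlying loss of information, however, occurs on every noisy channel, and adaptivity removes most of it.

**Theorem 1.4.** *Fix a noisy channel, $0<\theta<1$ and $0<c<1/C$, and let $m=\lceil ck\Lambda\rceil$. Let $I^*$ be the maximum of the mutual information $I(S;Y)$ over all non-adaptive designs with $m$ tests. Then for some $K>0$ and all large $n$,*
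$$\frac{R_c}{\ln^Kn}-2\le mC-I^*\le K(R_c+\ln n).$$
*By contrast, some adaptive scheme with $m$ tests achieves $mC-I(S;Y)\le Km(k/n)^2+o(1)$.*

Since $\gamma(c)<1$, the adaptive loss is polynomially smaller whenever $R_c\ge n^{\Omega(1)}$.

### 1.5. Examples

The table lists rounded values of the parameters.

| Channel | $\gamma$ | $\kappa$ | $\theta_{\rm disp}$ | $\theta_{\rm cap}$ |
|---|---|---|---|---|
| symmetric, flip probability $0.01$ | 0.268 | 0.182 | 0.349 | 0.154 |
| $Z$-channel, sensitivity $0.9$ | 0.207 | 0.774 | 0.293 | 0.436 |
| $Z$-channel, sensitivity $0.5$ | 0.111 | 0.817 | 0.181 | 0.449 |
| erasure probability $0.5$ | 0.189 | 0.575 | 0.274 | 0.365 |

On the first channel, test designs match optimal codes to second order for all $\theta<\theta_{\rm cap}$. The other three channels exhibit both phases. For instance, on the $Z$-channel with sensitivity $0.9$ and at $\theta=0.4$, exact recovery takes about $n^{0.276}$ tests beyond $L/C$, whereas (1.1) predicts about $n^{0.2}$.

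If $\kappa>\gamma$, then approximate recovery displays the second phase for all $\theta_{\rm disp}<\theta<1$. Indeed, for $t=\lfloor k(k/n)^\alpha\rfloor$ with $\gamma<\alpha<\kappa$, Theorems 1.1 and 1.2 give $Cm^*(t,\varepsilon)-L=k(k/n)^{\gamma+o(1)}$.

### 1.6. Related work

We refer to [2] for a survey. First-order thresholds were obtained in [6] for noiseless tests and in [5, 8, 16] for noisy ones. We are not aware of a published second-order result for $k=n^\theta$ with matching bounds.

Johnson [12] and Scarlett and Cevher [17] proved strong converses for arbitrary designs. Their bounds come from channel coding and do not use that codewords are unions, so they cannot detect $R$. Our deduction of Theorem 1.2 from Proposition 2.3 follows their hypothesis testing approach, which goes back to [14]. Agarwal, Jaggi and Mazumdar [1] used dependencies between tests to improve the counting bound for noiseless testing with $k=\Theta(n)$.

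The statistic behind $R$ comes from [7, 19]. There, test results are distinguished from pure noise by counting individuals that look infected, for noiseless tests and specific random designs. Our task is to make such a count work under noise and on an arbitrary design. For this we combine the deletion method of Rödl and Ruciński [11, 15], a leave-one-out variance bound in the spirit of algorithmic stability [4], and the I–MMSE formula [10].

For the upper bound we use the near-constant column design [13], an overlap decomposition as in [5, 16], and fractional moments as in [9]. The final local correction by expansion follows [6, 8].

### 1.7. Organisation

Section 2 derives the theorems from four propositions. Section 3 analyses the random design, and Section 4 proves the lower bound for arbitrary designs. Appendix A treats the adaptive scheme.

### 1.8. Preliminaries

We write $\partial x$ for the set of tests that contain $x$, and $\partial A=\bigcup_{x\in A}\partial x$. An event holds *w.h.p.* if it has probability $1-o(1)$. Implied constants may depend on the channel and on all fixed parameters. For $U\subseteq F$ let
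$$W(y\mid U)=\prod_{a\in U}W_1(y_a)\prod_{a\notin U}W_0(y_a),\qquad Q=q^{\otimes m},\qquad \imath=\ln\frac{W(Y\mid\partial S)}{Q(Y)} .$$

The optimality of $\pi$ gives $D_{\rm KL}(W_0\|q)=D_{\rm KL}(W_1\|q)=C$. Thus, given $S$, the variable $\imath$ is a sum of $m$ independent bounded terms of mean $C$. If $(\pi+o(1))m$ tests are actually negative, then $(\imath-mC)/(\sigma\sqrt m)$ is asymptotically standard normal. Moreover, with $P$ the law of $Y$, we have
$$I(S;Y)=mC-D_{\rm KL}(P\|Q),\tag{1.4}$$
also for deterministic adaptive schemes.

**Lemma 1.5.** *The function $g(x)=\pi^{1-x}I(\pi^x)$ satisfies $g(x)>xC$ for $0<x<1$. Moreover, $\sigma,\kappa>0$ and $0<\gamma(c)<1$.*

*Proof.* With $v=\pi^x$ we compute $g'(x)=d\pi D_{\rm KL}(W_1\|q_v)/v$. The function $v\mapsto D_{\rm KL}(W_1\|q_v)$ is strictly convex and vanishes at $0$. Hence $g$ is strictly concave. Since $g(0)=0$ and $g(1)=C$, we get $g(x)>xC$ and
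$$dC=g'(1)<C<g'(0+)=d\pi D_{\rm KL}(W_1\|W_0).$$
In particular, $d<1$. As $\psi$ is convex with $\psi(0)=0$ and $\psi'(0)=C$, it follows that $0<\gamma(c)<1$.

As $s\to0$, the expression in (1.3) either has a positive limit, or it tends to $0$ with slope $g'(0+)/C-1>0$. So $\kappa>0$. Finally, if $\sigma=0$, then a symbol $y$ that is possible under both $W_0$ and $W_1$ would satisfy $W_0(y)=W_1(y)=e^Cq(y)$, which is absurd. ∎

We use the inequalities of Chernoff, Hoeffding and Azuma and the bounded differences inequality [3]. We also need the following two tools.

- **Efron–Stein** [3]. If $f$ is a function of independent inputs and $f^{(i)}$ does not depend on input $i$, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f^{(i)})^2$.
- **I–MMSE** [10]. Let $f$ be a bounded random vector, and let $\Xi$ be $f$ plus independent $\mathcal N(0,s^2)$ noise in each coordinate. Then
$$\mathbb E\|f-\mathbb E[f\mid\Xi]\|^2\le2s^2I(f;\Xi).\tag{1.5}$$
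Indeed, by [10] the derivative of $I(f;\Xi)$ with respect to $s^{-2}$ is half the left-hand side, and the left-hand side is non-increasing in $s^{-2}$.

## 2. Overview

Call $m$ *admissible for* $c\in(0,1/C]$ if $|m-ck\Lambda|\le2k/C$.

### 2.1. The random design

Let $\Delta=dm/k$, so that $\Delta=cd\Lambda+O(1)$ for admissible $m$. In the design $\mathbf G$, every individual independently draws a number from $\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ with mean $\Delta$. It throws that many balls into independent, uniformly random tests and joins the tests that it hits. W.h.p. $(\pi+o(1))m$ tests are actually negative, by bounded differences.

**Proposition 2.1.** *Let $m$ be admissible for $1/C$, and let $t$ be as in Theorem 1.1. There are a constant $K$ and a decoder for $\mathbf G$ such that*
$$\mathbb P[|\hat S\triangle S|>t]\le\Phi\Big(\frac{L+KR-mC}{\sigma\sqrt m}\Big)+o(1).$$

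**Proposition 2.2.** *Let $m$ be admissible for $c<1/C$, and let $P_{\mathbf G}$ be the law of $Y$ given $\mathbf G$. Then $\mathbb E\,D_{\rm KL}(P_{\mathbf G}\|Q)=O(R_c+\ln n)$.*

*Proof of Theorem 1.1.* Fix $\eta>0$ and let $m=\lceil(L+(z_\varepsilon+\eta)\sigma\sqrt{L/C}+KR)/C\rceil$. This $m$ is admissible for $1/C$. By Proposition 2.1 the error probability, averaged over $\mathbf G$, is less than $\varepsilon$ for large $n$. Hence some outcome of $\mathbf G$ will do. ∎

### 2.2. Test results are not independent

By (1.4), a design that wastes no information would have results with law $Q$. The next proposition says that on every design the results fall into a set that is very unlikely under $Q$.

**Proposition 2.3.** *For $0<c\le1/C$ there is $K>0$ with the following property. For every design with an admissible number $m$ of tests there is $\mathcal E\subseteq\mathcal Y^m$ such that $Y\in\mathcal E$ w.h.p. and*
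$$Q(\mathcal E)\le\exp(1-R_c/\ln^Kn).$$

Here is a heuristic explanation. Call an individual *lit* if the results of its tests look sufficiently positive. Under $Q$, some number $N$ of individuals are lit by chance. In truth, an additional $M$ individuals are lit because they are infected. If the count behaved like a Poisson variable, this surplus would have probability about $\exp(-M^2/N)$ under $Q$. The best choice of the threshold gives $M^2/N\approx R_c$.

The count does not behave like this, because individuals share tests, and on an arbitrary design a few tests may light up many individuals at once. We therefore split the tests into *targets* and *sensors*. From the sensors we compute a score for each target, based on the lit individuals that the target contains. Under $Q$ the targets are independent of the scores, whatever the design. In truth they are correlated with them, since an infected individual both makes its target positive and raises that target's score.

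Three steps make this effect measurable. We count only lit individuals with disjoint sets of sensors. We first delete a small set of overly influential sensors. Finally, we centre the scores in a way that depends little on any single individual.

*Proof of Theorem 1.2.* Let $K$ be as in Proposition 2.3 for $c=1/C$, and fix $\eta>0$. Put
$$m=\Big\lfloor\frac1C\Big(L+(z_\varepsilon-\eta)\sigma\sqrt{L/C}+\frac R{\ln^Kn}-t\ln(n+1)\Big)\Big\rfloor .$$
This $m$ is admissible. Extra tests never hurt, so it suffices to show that every design with $m$ tests fails with probability greater than $\varepsilon$.

Each output of the decoder is within distance $t$ of at most $(n+1)^t$ sets. Therefore, for any $\mathcal A\subseteq\mathcal Y^m$ and any real $x$,
$$\mathbb P[\text{success},\ Y\in\mathcal A,\ \imath\le x]\le e^{x-L}(n+1)^t\,Q(\mathcal A).\tag{2.1}$$

Call $S$ *balanced* if the number of actually negative tests is within $m/\ln n$ of $\pi m$. Fix a symbol $y$ with $W_0(y)\ne W_1(y)$. If $S$ is unbalanced, then w.h.p. the number of tests that display $y$ deviates from $q(y)m$ by $\Omega(m/\ln n)$. This event has $Q$-probability $\exp(-\Omega(m/\ln^2n))$. Also, $\imath\le mC+\sqrt m\ln n$ w.h.p. Since $R+\sqrt m\ln n=o(m/\ln^2n)$, (2.1) shows that success with an unbalanced $S$ has probability $o(1)$.

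Next apply (2.1) to $\mathcal A=\mathcal E$ and $x=mC-(z_\varepsilon-\eta/2)\sigma\sqrt m$. The right-hand side is $\exp(-\Omega(\sqrt m))$. Hence
$$\mathbb P[\text{success}]\le\mathbb P[\imath>x,\ S\text{ balanced}]+o(1)\le\Phi(z_\varepsilon-\eta/2)+o(1)<1-\varepsilon.\qquad∎$$

*Proof of Theorem 1.3.* If $\theta<\theta_{\rm cap}$, then $k(k/n)^{\kappa-\tau}=o(1)$ for small $\tau$. So both of the previous theorems apply with $t=0$. If $\theta\le\theta_{\rm disp}$, then $R=O(\sqrt k)=o(\sqrt L)$. Otherwise $R\ge n^{\Omega(1)}\sqrt L$. ∎

### 2.3. Mutual information

**Proposition 2.4.** *If $c<1/C$ and $m=\lceil ck\Lambda\rceil$, then some deterministic adaptive scheme achieves $D_{\rm KL}(P\|Q)=O(m(k/n)^2)+o(1)$.*

*Proof of Theorem 1.4.* By data processing, $D_{\rm KL}(P\|Q)\ge P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$. The theorem now follows from (1.4) and Propositions 2.2–2.4. ∎

## 3. Analysis of the random design

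### 3.1. Overlaps

We first compare the design with independent tests.

**Lemma 3.1.** *Fix $\delta>0$, let $\delta k\le l\le l'\le k$, and put $v=\pi^{l'/k}$. The set $U_l$ of tests joined by $l$ given individuals satisfies, for all $U\subseteq F$,*
$$\mathbb P[U_l=U]\le O(\sqrt m)\exp\big(2(l'-l)^2\Delta/l'\big)\,(1-v)^{|U|}v^{m-|U|}.$$

*Proof.* If we throw a Poisson number of balls with mean $\mu=l'\Delta$, then the tests are empty independently with probability $v$. By Stirling's formula, this Poisson variable equals $b\geq1$ with probability at least $\exp(-(b-\mu)^2/\mu)/(e\sqrt b)$. Hence, given that the $l$ individuals throw $b$ balls, the probability of $U_l=U$ is at most
$$e\sqrt b\,\exp\big((b-\mu)^2/\mu\big)(1-v)^{|U|}v^{m-|U|}.$$
Now $b=O(m)$ and $(b-\mu)^2\le2(b-l\Delta)^2+2(l'-l)^2\Delta^2$. Moreover, $b-l\Delta$ is a centred sum of $l$ independent Bernoulli variables. As $\Delta\to\infty$, Hoeffding's inequality gives $\mathbb E\exp(2(b-l\Delta)^2/\mu)=O(1)$. ∎

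For $A\subseteq S$ let $Z_A$ be the sum of $W(Y\mid\partial S')$ over all $k$-sets $S'$ with $S'\cap S=A$. Let $\mathcal F$ be generated by $S$, the balls of the members of $S$, and $Y$. The balls of the healthy individuals are independent of $\mathcal F$. Therefore
$$\mathbb E[Z_A\mid\mathcal F]=\binom{n-k}{k-|A|}P_A,\qquad P_A=\mathbb E_U\,W(Y\mid\partial A\cup U),$$
where $U$ is an independent copy of $U_{k-|A|}$. Since $\binom n{k-j}\le\binom nk(2k/n)^j$, we get
$$\mathbb E[Z_A\mid\mathcal F]\le e^LQ(Y)X_A,\qquad\text{where}\quad X_A=(2k/n)^{|A|}P_A/Q(Y).\tag{3.1}$$

The term $R_c$ comes from the small overlaps. Let $\rho\in(0,1]$ attain the maximum in (1.2).

**Lemma 3.2.** *If $0<\delta<\min\{1/2,\gamma(c)/(2cd)\}$, then*
$$\mathbb E\Big(\sum_{|A|\le\delta k}X_A\Big)^\rho\le\exp(O(R_c+\ln n)).$$

*Proof.* Let $|A|=j\le\delta k$. Lemma 3.1 with $l'=k$ gives
$$X_A\le O(\sqrt m)(2k/n)^je^{2j^2\Delta/k}\prod_{a\in\partial A}\ell(Y_a).$$
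Given $S$ and the design, the results in $\partial A$ are independent with law $W_1$. So the $\rho$-th moment of the product is at most $\exp(j(\Delta+1)\psi(\rho))$. By subadditivity of $x\mapsto x^\rho$, there is a constant $K_1$ such that
$$\mathbb E\Big(\sum_{|A|\le\delta k}X_A\Big)^\rho\le O(\sqrt m)\sum_{j\le\delta k}\frac{(K_1R_c\,e^{2j\Delta/k})^j}{j!}.$$
The terms with $j\le k/\Delta$ sum to at most $\exp(e^2K_1R_c)$. Each further term is at most $(eK_1R_c\Delta e^{2\delta\Delta}/k)^j\le2^{-j}$, by the choice of $\delta$. ∎

**Lemma 3.3.** *Fix $\delta,\eta>0$. With probability $1-e^{-\Omega(m)}$, all $A\subseteq S$ of size $(1-x)k$ with $x\ge\delta$ satisfy*
$$P_A\le W(Y\mid\partial S)\exp(-mg(x)+\eta m).$$

*Proof.* Let $U_a\in\{0,1\}$ be the actual result of test $a$. Lemma 3.1 with $l=l'=xk$ yields
$$\ln\frac{W(Y\mid\partial S)}{P_A}\ge\sum_{a\notin\partial A}\ln\frac{W_{U_a}(Y_a)}{q_{\pi^x}(Y_a)}-O(\ln n).$$
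Condition on the numbers of balls. A test avoids $A$ with probability $\pi^{1-x}+o(1)$, and independently it avoids $S\setminus A$ with probability $\pi^x+o(1)$. So the sum has mean $m(g(x)+o(1))$. It is a function of $O(m)$ independent ball positions and noise variables, each of which affects it by $O(1)$. Apply the bounded differences inequality and a union bound over the $2^k=e^{o(m)}$ sets $A$. ∎

*Proof of Proposition 2.2.* We have $P_{\mathbf G}(Y)=e^{-L}\sum_AZ_A$. By Jensen's inequality and (3.1),
$$\mathbb E\,D_{\rm KL}(P_{\mathbf G}\|Q)\le\mathbb E\ln\Big(1+\sum_{|A|\le\delta k}X_A\Big)+\mathbb E\ln\Big(1+\sum_{|A|>\delta k}X_A\Big).$$
Choose $\delta<1-cC$ as in Lemma 3.2. Since $\ln(1+x)\le\rho^{-1}\ln(1+x^\rho)$, the first term is $O(R_c+\ln n)$.

For the second term fix a small $\eta>0$. With probability $1-e^{-\Omega(m)}$, three statements hold: the conclusion of Lemma 3.3, the bound $\imath\le mC+\eta m$, and $P_A\le e^{\eta m}W(Y\mid\partial S)$ for all $A$. The last one follows from Markov's inequality, because $\mathbb E[P_A/W(Y\mid\partial S)]\le1$. Using $g(x)\ge xC$, we then have
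$$\ln X_A\le\begin{cases}-\delta(k\Lambda-mC)+3\eta m&\text{if }\delta k<|A|\le(1-\delta)k,\\ -(1-\delta)k\Lambda+mC+3\eta m&\text{if }|A|>(1-\delta)k.\end{cases}$$
Both bounds are $-\Omega(m)$ for small $\eta$. Since always $\ln X_A\le O(m)$, the second term is $o(1)$. ∎

### 3.2. Local correction

Now let $c=1/C$. Choose $s\in(0,1)$ for which the expression in (1.3) exceeds $\kappa-\tau/4$, and put $b_s=\sum_yW_0(y)^sW_1(y)^{1-s}<1$. Let $\varphi$ be $\ln(W_1/W_0)$ truncated to an interval $[-B,B]$. Define
$$\operatorname{sc}(x)=\sum_{a\in\partial x\setminus\partial(S\setminus\{x\})}\varphi(Y_a).$$
Call $x$ *deceptive* if either $x\in S$ and $\operatorname{sc}(x)\le(1+\eta)\Lambda$, or $x\notin S$ and $\operatorname{sc}(x)\ge(1-\eta)\Lambda$.

**Lemma 3.4.** *For large $B$ and small $\eta>0$, the expected number of deceptive individuals is $o(t+1)$.*

*Proof.* As $B\to\infty$, both $\mathbb E_{W_1}e^{-s\varphi}$ and $\mathbb E_{W_0}e^{(1-s)\varphi}$ tend to $b_s$. Take $B$ so large that both are at most $b_s+\eta<1$.

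With probability $1-o(n^{-2})$, at least $(\pi-o(1))m$ tests avoid $S\setminus\{x\}$. Condition on such an outcome and throw the balls of $x$ one at a time. Each ball hits one of these tests for the first time with probability at least $\pi-o(1)$. Hence $\mathbb E\,e^{-s\operatorname{sc}(x)}$ for $x\in S$ and $\mathbb E\,e^{(1-s)\operatorname{sc}(x)}$ for $x\notin S$ are both at most
$$\big(1-(\pi-o(1))(1-b_s-\eta)\big)^{\Delta-1}\le\exp\big(-(\kappa+s-\tau/3)\Lambda\big).$$
By Markov's inequality, an infected individual is deceptive with probability at most $(k/n)^{\kappa-\tau/2}$, and a healthy one with probability at most $(k/n)^{1+\kappa-\tau/2}$. The expected total is at most $2k(k/n)^{\kappa-\tau/2}+o(1)=o(t+1)$. ∎

**Lemma 3.5.** *For any $\eta'>0$ there is $\delta>0$ such that w.h.p. the following holds for all $T\subseteq V$ with $|T|\le4\delta k$. At most $\eta'\Delta|T|$ balls of $T$ hit a test that an earlier ball of $T$ has hit.*

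*Proof.* A fixed set of size $j\le4\delta k$ violates this with probability at most $2^{(\Delta+1)j}(5\delta d)^{\eta'\Delta j}$. For small $\delta$ this is at most $n^{-2j}$. ∎

*Proof of Proposition 2.1.* Take $B,\eta$ from Lemma 3.4, and choose $\eta'$ with $3B\eta'\Delta\le\eta\Lambda/2$. Let $\delta$ be small enough for Lemmas 3.2 and 3.5. The decoder first finds a $k$-set $S_0$ that maximises $W(Y\mid\partial S_0)$. Among the $k$-sets $S'$ with $|S'\setminus S_0|\le\delta k$, it then outputs one, $\hat S$, that maximises $\Psi(S')=\sum_{a\in\partial S'}\varphi(Y_a)$.

By (3.1), Lemma 3.2 and Markov's inequality, w.h.p.
$$\sum_{|A|\le\delta k}Z_A\le\exp(L+K(R+\ln n))\,Q(Y)$$
for a constant $K$. Next, $\binom n{xk}\le\exp(xmC+O(k))$, and $g(x)-xC$ is bounded away from $0$ on $[\delta,1-\delta]$. So Lemma 3.3 shows that w.h.p.
$$\sum_{\delta k<|A|\le(1-\delta)k}Z_A\le e^{-\Omega(m)}W(Y\mid\partial S).$$
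Thus $|S\setminus S_0|\le\delta k$, except with probability $\mathbb P[\imath\le L+K(R+\ln n)+1]+o(1)$. By the asymptotic normality of $\imath$, this is the bound in the proposition.

Suppose that $|S\setminus S_0|\le\delta k$, and let $T=\hat S\triangle S$. Then $|T|\le4\delta k$ and $\Psi(\hat S)\ge\Psi(S)$. Compare
$$\Psi(\hat S)-\Psi(S)\qquad\text{and}\qquad\sum_{x\in\hat S\setminus S}(\operatorname{sc}(x)-\Lambda)-\sum_{x\in S\setminus\hat S}(\operatorname{sc}(x)-\Lambda).$$
The terms $\Lambda$ cancel, because $|\hat S|=|S|$. A test with at most one member of $T$ contributes equally to both expressions. The contributions of a test with $j\ge2$ members differ by at most $3(j-1)B$. If $N_{\rm dec}$ is the number of deceptive individuals, Lemma 3.5 therefore gives
$$0\le-\eta\Lambda|T|+O(\Lambda)N_{\rm dec}+\eta\Lambda|T|/2 .$$
So $|T|=O(N_{\rm dec})$, and Lemma 3.4 shows that $|T|<t+1$ w.h.p. ∎

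## 4. Lower bound for arbitrary designs

In this section we prove Proposition 2.3. For a large constant $K_0$ put
$$\omega=\ln^{K_0}n,\qquad u=R_c/\omega^2,\qquad D=\ln^5n .$$
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln n$ whose exponents do not depend on $K_0$. We prove the proposition with $K=3K_0$. If $R_c<\omega^3$, then $\mathcal E=\mathcal Y^m$ will do. So assume that $u\ge\omega$.

Order $\mathcal Y$ by the value of $\ell$, breaking ties arbitrarily. Since $\ell$ is increasing in $W_1/W_0$, the law $W_1$ stochastically dominates $W_0$. We may thus give each test an independent *noise pair* $\xi_{a,0}\le\xi_{a,1}$ with marginals $W_0,W_1$ and set $Y_a=\xi_{a,U_a}$, where $U_a$ is the actual result. Let
$$\chi(y)=\mathbb 1\{\ell(y)>1\}-q(\ell>1),\qquad\chi_0=W_1(\ell>1)-W_0(\ell>1)>0.$$
Then $|\chi|\le1$, $\mathbb E_q\chi=0$ and $\mathbb E[\chi(Y_a)\mid U_a]=\chi_0(U_a-1+\pi)$.

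### 4.1. Reduction to tame designs

A design is *tame* if every test has at most $(n/k)\ln^2n$ members and every individual is in at most $D$ tests. In the *sampling model*, the infected individuals $x_1,\dots,x_k$ are drawn independently and uniformly from $V$.

**Proposition 4.1.** *For every tame design with admissible $m$ there is a set $\mathcal E'$ with $Q(\mathcal E')=e^{-\Omega(u)}$ such that $Y\in\mathcal E'$ w.h.p. in the sampling model.*

*Proof of Proposition 2.3.* Let $u'=u/\ln^2n$. It suffices to find $\mathcal E$ with $Q(\mathcal E)=e^{-\Omega(u')}$. Say that a set $F'$ of tests *looks positive* if $\sum_{a\in F'}\chi(y_a)\ge\pi\chi_0|F'|/2$. This has $Q$-probability $e^{-\Omega(|F'|)}$. If all tests in $F'$ are actually positive, it has probability $1-e^{-\Omega(|F'|)}$.

Call a test *large* if it has more than $(n/k)\ln^2n$ members. W.h.p. every large test is actually positive, and every other test has at most $2\ln^2n$ infected members. If there are at least $u'$ large tests, let $\mathcal E$ be the event that they look positive. Otherwise replace them by empty tests.

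In the resulting design, call $x$ *heavy* if $|\partial x|>D$. Let $\mathcal E_1$ be the event that for some $X\subseteq V$ with $|\partial X|\ge\max\{u',|X|\ln^3n/2\}$ the set $\partial X$ looks positive. A union bound gives $Q(\mathcal E_1)=e^{-\Omega(u')}$. W.h.p. the set $X$ of heavy infected individuals satisfies $|\partial X|\ge|X|D/(2\ln^2n)$. So w.h.p. either $Y\in\mathcal E_1$ or $|\partial X|<u'$. Remove the heavy individuals from all tests. The design is now tame.

Generate $S$ by drawing $x_1,\dots,x_k$ and adding random further individuals until there are $k$ distinct ones. W.h.p. at most $k^2\ln n/n$ are added. Since $\gamma(c)<1$, they lie in at most $u'$ tests of the tame design. Let $Y'$ be the results of the tame design in the sampling model, with the same noise pairs. W.h.p. either $Y\in\mathcal E_1$, or $Y$ and $Y'$ differ in at most $3u'$ places.

Let $\mathcal E$ be the union of $\mathcal E_1$ and the Hamming neighbourhood of $\mathcal E'$ of radius $3u'$. Then $Y\in\mathcal E$ w.h.p. The neighbourhood has $Q$-probability at most $e^{O(u'\ln n)}Q(\mathcal E')=e^{-\Omega(u)}$. ∎

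It remains to prove Proposition 4.1. From now on the design is tame, and we work in the sampling model.

### 4.2. Targets and sensors

Let $\beta_a=|a|/n\le\ln^2n/k$, and let $\pi_a=(1-\beta_a)^k$ be the probability that $a$ is actually negative. For a uniformly random $x\in V$ and any $v\in\mathbb R^F$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big(\sum_{a\in\partial x}|v_a|\Big)^2\le D\sum_a\beta_av_a^2=\tilde O(\|v\|^2/k).\tag{4.1}$$

Take $v_a=\pi-\pi_a$. The statistic $\sum_av_a\chi(Y_a)$ has mean $\chi_0\|v\|^2$. By Efron–Stein and (4.1), its variance is $\tilde O(\|v\|^2)$. If $\|v\|^2\ge u$, it therefore exceeds $\chi_0\|v\|^2/2$ w.h.p. By Hoeffding's inequality this event has $Q$-probability $e^{-\Omega(u)}$, and we are done. Hence we may assume that
$$\sum_a(\pi_a-\pi)^2<u.\tag{4.2}$$

Since $u/m=n^{-\Omega(1)}$, (4.2) and Jensen's inequality give $\frac1m\sum_a\ln(1/\pi_a)\ge d-n^{-\Omega(1)}$. So the average degree $\sum_a\beta_a$ of the individuals is at least $dm/k-o(1)$. Put $\Delta_0=\lfloor dm/k\rfloor-1$. Then at least $n/(2D)$ individuals have degree greater than $\Delta_0$. By (4.2), only $O(u)$ tests have $\pi_a<\pi/2$, and these contain $o(n/D)$ individuals in total.

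Declare each test a *target* independently with probability $1/D$, and call the other tests *sensors*. An individual of positive degree lies in exactly one target with probability at least $1/(eD)$. So we can fix sets $F_1$ of targets and $F_2$ of sensors, and a set $V_1$ of $\tilde\Omega(n)$ individuals, such that each $x\in V_1$ has the following properties:

- $x$ lies in exactly one target, called $a(x)$;
- $x$ has a designated set $T(x)\subseteq\partial x\cap F_2$ of $\Delta_0$ sensors;
- all tests $a\in\partial x$ satisfy $\pi_a\ge\pi/2$.

The results of the sensors are a function of independent *inputs*, namely the samples $x_1,\dots,x_k$ and the noise pairs of the sensors. For each input $i$ we define sensor results $Y^{(i)}$ that do not depend on $i$. If $i$ is a sample, we delete it. If $i$ is the noise pair of $b$, we replace $Y_b$ by the least symbol.

We have $Y^{(i)}\le Y$ coordinatewise. Let $Z_i$ be the set of sensors on which the two differ. A sample can change a result only if it is the only sample in that test. Hence
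$$|Z_i|\le D,\qquad\text{and each sensor lies in at most two of the sets }Z_i.\tag{4.3}$$

A *score* is a map $f:\mathcal Y^{F_2}\to\mathbb R^{F_1}$. We write $f$ for $f(Y)$ and $f^{(i)}$ for $f(Y^{(i)})$. A score is *$N$-stable* if there is a random set $\mathcal B$ of inputs, always of size $\tilde O(u)$, such that
$$f^{(i)}\le f\text{ coordinatewise for all }i\notin\mathcal B,\qquad\mathbb E\sum_{i\notin\mathcal B}\|f-f^{(i)}\|^2=\tilde O(N),$$
and the same is true with $k-1$ samples instead of $k$. The *gain* of a score is
$$\Gamma=\big|\{i\le k:\ x_i\in V_1,\ f_{a(x_i)}\ge f^{(i)}_{a(x_i)}+1\}\big| .$$

**Proposition 4.2.** *Let $f$ be $N$-stable, and suppose that $\min\{M,M^2/N\}=\tilde\Omega(u\omega)$. Then there is $\mathcal E'$ with $Q(\mathcal E')\le e^{-u}$ and $\mathbb P[\Gamma\ge M,\ Y\notin\mathcal E']=o(1)$.*

We prove this in Sections 4.3 and 4.4. Suitable scores are constructed in Sections 4.5 and 4.6.

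### 4.3. Centring a stable score

Let $f$ be $N$-stable. Put $s=\sqrt{N/u}$ and $\delta_i=\|f-f^{(i)}\|/s$. Then
$$\mathbb E\sum_i\min\{1,\delta_i^2\}=\tilde O(u),\tag{4.4}$$
also with $k-1$ samples. The next lemma provides a bounded map that responds to small changes of $f$ almost like a multiple of the identity.

**Lemma 4.3.** *There are $H=\tilde O(\sqrt N)$ and maps $h,e:\mathbb R^{F_1}\to\mathbb R^{F_1}$ and $w:\mathbb R^{F_1}\to[0,1]$ with $\|h\|,\|e\|\le H$ everywhere, such that $w(f)\ge1/2$ w.h.p. and the following holds. If $\|v-v'\|=\delta s$ with $\delta\le1$, then for all $a\in F_1$,*
$$|w(v)-w(v')|\le6\delta,\qquad\big|h_a(v)-h_a(v')-w(v')(v_a-v'_a)\big|\le6\delta\,e_a(v).\tag{4.5}$$
*Moreover, $\|h(v)-h(v')\|\le7H\min\{1,\|v-v'\|/s\}$ for all $v,v'$.*

*Proof.* Let $\mathcal N_v$ be the Gaussian law with mean $v$ and covariance $s^2\mathrm{Id}$. Let $X=(X_i)$ be the inputs, and given $X$ let $\Xi$ have law $\mathcal N_f$. As the inputs are independent,
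$$I(f;\Xi)=I(X;\Xi)\le\sum_iI(X_i;\Xi\mid X_{-i})\le\sum_i\mathbb E\,D_{\rm KL}(\mathcal N_f\|\nu_i)$$
for any laws $\nu_i$ that depend only on $X_{-i}$. Take $\nu_i=(1-\frac1n)\mathcal N_{f^{(i)}}+\frac1nP_{\Xi\mid X_{-i}}$.

The first component of $\nu_i$ gives $D_{\rm KL}(\mathcal N_f\|\nu_i)\le\delta_i^2/2+2/n$. Every possible value of $X_i$ has probability at least $1/n$, so $\nu_i\ge n^{-2}\mathcal N_f$ and the divergence is also at most $2\ln n$. There are at most $n$ inputs, so (4.4) yields $I(f;\Xi)=\tilde O(u)$.

By (1.5), the function $\bar f(\zeta)=\mathbb E[f\mid\Xi=\zeta]$ satisfies $\mathbb E\|f-\bar f(\Xi)\|^2=\tilde O(s^2u)=\tilde O(N)$. Choose $H=\tilde O(\sqrt N)$ with $H\ge s$ and $\mathbb E\|f-\bar f(\Xi)\|=o(H)$. Define the measure
$$\mu_v(d\zeta)=\exp(-\|v-\bar f(\zeta)\|/H)\,\mathcal N_v(d\zeta)$$
and set
$$w(v)=\int d\mu_v,\qquad h(v)=\int(v-\bar f)\,d\mu_v,\qquad e_a(v)=\Big(\int(v_a-\bar f_a)^2d\mu_v\Big)^{1/2}.$$
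The bounds $xe^{-x/H}\le H$ and $x^2e^{-x/H}\le H^2$ for $x\geq0$ give $\|h\|,\|e\|\le H$. Also $\mathbb E[1-w(f)]\le\mathbb E\|f-\bar f(\Xi)\|/H=o(1)$.

Now let $\|v-v'\|=\delta s$ with $\delta\le1$. The density $\varrho=d\mu_{v'}/d\mu_v$ equals $d\mathcal N_{v'}/d\mathcal N_v$ times a factor in $[e^{-\delta},e^\delta]$. The $\chi^2$-divergence of the two Gaussians is $e^{\delta^2}-1$, and $\mu_v\le\mathcal N_v$. Hence
$$\Big(\int(1-\varrho)^2d\mu_v\Big)^{1/2}\le e^\delta\sqrt{e^{\delta^2}-1}+e^\delta-1\le6\delta .$$
Furthermore,
$$w(v)-w(v')=\int(1-\varrho)\,d\mu_v,\qquad h(v)-h(v')=w(v')(v-v')+\int(v-\bar f)(1-\varrho)\,d\mu_v .$$
So (4.5) follows from Cauchy–Schwarz. The last assertion follows from (4.5), $s\le H$ and $\|h\|\le H$. ∎

### 4.4. Proof of Proposition 4.2

Write $h=h(f)$ and $h^{(i)}=h(f^{(i)})$. In this subsection $i,j$ range over the samples and $a$ over the targets. By Lemma 4.3 and (4.4),
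$$\mathbb E\sum_i\|h-h^{(i)}\|^2=\tilde O(Nu),\tag{4.6}$$
also with $k-1$ samples. Our statistic is
$$\mathcal T=\sum_a\chi(Y_a)h_a .$$
Under $Q$ the targets are independent of $h$. So Hoeffding's inequality gives $Q(\mathcal T\ge x)\le\exp(-x^2/(2H^2))$ for $x\geq0$. For $x=\tilde\Omega(M)$ this is at most $e^{-u}$. It thus suffices to show that w.h.p. $\Gamma\ge M$ implies $\mathcal T=\tilde\Omega(M)$. Note that error terms of order $\tilde O(\sqrt{Nu})=\tilde O(M/\sqrt\omega)$ are negligible.

Given the inputs, $\mathcal T$ has mean $\chi_0\sum_a(U_a-1+\pi)h_a$ and variance at most $H^2$. By (4.2) and Cauchy–Schwarz, w.h.p.
$$\mathcal T=\chi_0\sum_a(U_a-1+\pi_a)h_a+\tilde O(\sqrt{Nu}).\tag{4.7}$$

Let $A_{ia}=\mathbb 1\{x_i\in a\}$. Differentiating the product $\prod_j(1-\lambda A_{ja}-(1-\lambda)\beta_a)$ with respect to $\lambda$ and integrating from $0$ to $1$, we find
$$U_a-1+\pi_a=\sum_i(A_{ia}-\beta_a)\alpha_{ia},\qquad\alpha_{ia}=\int_0^1\prod_{j\ne i}\big(1-\lambda A_{ja}-(1-\lambda)\beta_a\big)\,d\lambda .$$
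The weight $\alpha_{ia}$ does not depend on $x_i$. A factor with $A_{ja}=1$ equals $(1-\lambda)(1-\beta_a)$, and the other factors are at least $1-\beta_a$. Therefore
$$\frac{\pi_a}{1+\sum_{j\ne i}A_{ja}}\le\alpha_{ia}\le1.\tag{4.8}$$
The sum in (4.7) equals $\mathcal T_1-\mathcal T_2+\mathcal T_3$, where
$$\mathcal T_1=\sum_{i,a}A_{ia}\alpha_{ia}(h_a-h_a^{(i)}),\qquad\mathcal T_2=\sum_{i,a}\beta_a\alpha_{ia}(h_a-h^{(i)}_a),\qquad\mathcal T_3=\sum_{i,a}(A_{ia}-\beta_a)\alpha_{ia}h_a^{(i)}.$$

**Claim 4.4.** *We have $\mathbb E\,\mathcal T_2^2+\mathbb E\,\mathcal T_3^2=\tilde O(Nu)$.*

*Proof.* By Cauchy–Schwarz, $\mathcal T_2^2\le k\|\beta\|^2\sum_i\|h-h^{(i)}\|^2$. As $k\|\beta\|^2=\tilde O(1)$, the first bound follows from (4.6).

Write $\mathcal T_3=\sum_i\Theta_i$, where $\Theta_i=\sum_a(A_{ia}-\beta_a)v_{ia}$ and $v_{ia}=\alpha_{ia}h^{(i)}_a$. The vector $v_i$ does not depend on $x_i$. So $\Theta_i$ has mean zero over $x_i$, and (4.1) gives $\mathbb E\Theta_i^2=\tilde O(H^2/k)$.

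For $j\ne i$, let $h^{(i,j)}$ be the value of $h$ after deleting both samples. Define $v_i^j$ and $\Theta_i^j$ by using $h^{(i,j)}$ in place of $h^{(i)}$ and setting $A_{ja}=0$ in $\alpha_{ia}$. Then $\Theta_i^j$ does not depend on $x_j$ and has mean zero over $x_i$. Consequently,
$$\mathbb E\,\Theta_i\Theta_j=\mathbb E(\Theta_i-\Theta_i^j)(\Theta_j-\Theta_j^i)\le\mathbb E(\Theta_i-\Theta_i^j)^2=\tilde O(1/k)\,\mathbb E\|v_i-v_i^j\|^2,$$
by symmetry and (4.1). Moreover,
$$|v_{ia}-v_{ia}^j|\le|h_a^{(i)}-h_a^{(i,j)}|+A_{ja}|h_a^{(i,j)}| .$$
As $h^{(i,j)}$ is independent of $x_j$, we have $\mathbb E\sum_aA_{ja}(h_a^{(i,j)})^2=\tilde O(H^2/k)$. Together with (4.6) for $k-1$ samples, this gives $\sum_{j\ne i}\mathbb E\|v_i-v_i^j\|^2=\tilde O(Nu)$. Summing over $i$ completes the proof. ∎

**Claim 4.5.** *W.h.p. $\Gamma\ge M$ implies $\mathcal T_1=\tilde\Omega(M)$.*

*Proof.* Call $i$ *regular* if $i\notin\mathcal B$ and $\delta_i\le1/24$. By Markov's inequality and the Chernoff bound, the following statements hold w.h.p.

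1. $w(f)\ge1/2$, and no test contains more than $2\ln^2n$ samples.
2. There are $\tilde O(u)$ irregular samples, and $\sum_{i\text{ regular}}\delta_i^2=\tilde O(u)$. This uses (4.4).
3. $\sum_{i,a}A_{ia}\big(h_a^2+(h^{(i)}_a)^2+e_a(f)^2\big)=\tilde O(N)$. For the middle term we use that $h^{(i)}$ is independent of $x_i$. For the other two we use (1).

Every sample lies in at most $D$ tests. So by Cauchy–Schwarz, (2) and (3), the irregular samples contribute $\tilde O(\sqrt{Nu})$ to $\mathcal T_1$ in absolute value.

For regular $i$ we have $f\ge f^{(i)}$, and $w(f^{(i)})\ge1/4$ by (4.5). Hence (4.5) gives
$$h_a-h_a^{(i)}\ge\tfrac14(f_a-f_a^{(i)})-6\delta_ie_a(f).$$
By Cauchy–Schwarz, (2) and (3), the terms $6\delta_ie_a(f)$ contribute $\tilde O(\sqrt{Nu})$ in total. The remaining terms are non-negative. By (4.8) and (1), each regular sample counted by $\Gamma$ contributes at least $\pi/(16\ln^2n)$. Thus
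$$\mathcal T_1\ge\frac{\pi(\Gamma-\tilde O(u))}{16\ln^2n}-\tilde O(\sqrt{Nu}).\qquad∎$$

Proposition 4.2 follows from (4.7) and Claims 4.4 and 4.5. ∎

### 4.5. Designs with many tight pairs

Put $r=R_c/(k\omega)$. A target $a$ and a sensor $b$ form a *tight pair* if $|a\cap b|\ge rn/k$. Since $\sum_b|a\cap b|\le D|a|$, each target is in $\tilde O(1/r)$ tight pairs.

Suppose that at least half of the individuals $x\in V_1$ have a sensor $b(x)\in T(x)$ that forms a tight pair with $a(x)$. Use the score
$$f_a(y)=\big|\{b:\ (a,b)\text{ is tight and }\ell(y_b)>1\}\big| .$$
It is monotone, and (4.3) gives $\sum_i(f_a-f_a^{(i)})^2=\tilde O(1/r)$. So $f$ is $N$-stable with $N=k/r$ and $\mathcal B=\emptyset$.

A sample $i$ counts towards $\Gamma$ if $b=b(x_i)$ is defined, no other sample lies in $b$, and $\ell(\xi_{b,0})\le1<\ell(\xi_{b,1})$. As $\pi_b\ge\pi/2$, the expected number of such samples is $\tilde\Omega(k)$. Changing one input changes this number by $O(D)$, so its variance is $\tilde O(k)$. Hence $\Gamma\ge M$ w.h.p. for some $M=\tilde\Omega(k)$.

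Since $M^2/N=\tilde\Omega(kr)=\tilde\Omega(u\omega)$, Proposition 4.2 yields Proposition 4.1 in this case.

### 4.6. Designs with few tight pairs

In the remaining case there is a set $V_2\subseteq V_1$ of $\tilde\Omega(n)$ individuals $x$ such that no sensor in $T(x)$ forms a tight pair with $a(x)$. We first choose the threshold for being lit.

**Lemma 4.6.** *There is $\vartheta\in\mathbb R$ such that the set $\mathcal U=\{y\in\mathcal Y^{\Delta_0}:\sum_b\ln\ell(y_b)\ge\vartheta\}$ has the following property. With $p=W_1^{\otimes\Delta_0}(\mathcal U)$, some $N\ge kp$ satisfies*
$$n\,q^{\otimes\Delta_0}(\mathcal U)\le N\qquad\text{and}\qquad(kp)^2/N=\tilde\Omega(R_c).$$

*Proof.* For a distribution $\nu$ on the support of $W_1$, the Gibbs variational principle reads $\psi(\rho)=\max_\nu\{\rho\,\mathbb E_\nu\ln\ell-D_{\rm KL}(\nu\|W_1)\}$. So the minimax theorem gives
$$\gamma(c)=\min_\nu\Big\{cd\,D_{\rm KL}(\nu\|W_1)+\max\{0,\,1-cd\,\mathbb E_\nu\ln\ell\}\Big\}.$$
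Take a minimiser $\nu$, and round it to a type with denominator $\Delta_0=cd\Lambda+O(1)$. The sequences of this type have total probability $\tilde\Omega(\exp(-cd\Lambda D_{\rm KL}(\nu\|W_1)))$ under $W_1^{\otimes\Delta_0}$. They lie in $\mathcal U$ for a suitable
$$\vartheta=\Lambda\min\{1,cd\,\mathbb E_\nu\ln\ell\}-O(1)\le\Lambda .$$
Put $N=npe^{-\vartheta}$. Then $N\ge kp$, and $q^{\otimes\Delta_0}(\mathcal U)\le pe^{-\vartheta}$ by the definition of $\ell$. Finally, $(kp)^2/N=kpe^{\vartheta-\Lambda}=\tilde\Omega(R_c)$. ∎

In particular, $kp=\tilde\Omega(R_c)$. Call $x\in V_2$ *lit* under $y$ if $y_{T(x)}\in\mathcal U$. Lowering results can only shrink the set of lit individuals.

**The deletion step.** Let $j=\lceil u\rceil$ and $\lambda=j/(40N)$. Let $\mathcal X$ contain each member of $V_2$ independently with probability $\lambda$. Given $y$, scan $V_2$ in a fixed order. Call $x$ *eligible* if it is lit and $T(x)$ is disjoint from the sets $T(x')$ of all individuals $x'$ selected so far. Select $x$ if it is eligible and belongs to $\mathcal X$.

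Stop the scan once $j$ individuals have been selected, and call this an *overflow*. Let $J(y)$ be the union of the sets $T(x)$ of the selected individuals.

**The score.** In case of an overflow put $f(y)=0$. Otherwise let $f_a(y)$ be the largest number of lit $x\in V_2$ with $a(x)=a$ whose sets $T(x)$ are pairwise disjoint and avoid $J(y)$. Let $\mathcal W_a(y)$ be the union of the sets $T(x)$ in one such largest family, and let it be empty in case of an overflow. Thus $|\mathcal W_a(y)|=\Delta_0f_a(y)$.

Fix $y$. Each eligible individual is selected with probability $\lambda$, independently of the past. So the expected number of eligible individuals met by the scan is at most $j/\lambda=40N$. If there is no overflow, every lit individual whose set avoids $J(y)$ was eligible. Therefore $\mathbb E_{\mathcal X}\|f(y)\|_1\le40N$.

By Markov's inequality we can now fix $\mathcal X$ such that $|\mathcal X|\le4\lambda n$ and
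$$\mathbb E\|f(Y)\|_1\le160N,\quad\text{both with $k$ and with $k-1$ samples.}\tag{4.9}$$
An overflow requires $j$ lit members of $\mathcal X$ with disjoint sets of sensors. Hence
$$Q(\text{overflow})\le\frac{(4\lambda N)^j}{j!}\le(e/10)^j\le e^{-u}.\tag{4.10}$$

**Claim 4.7.** *The score $f$ is $N$-stable.*

*Proof.* Let $\mathcal B=\{i:Z_i\cap J(Y)\ne\emptyset\}$. By (4.3), $|\mathcal B|\le2j\Delta_0=\tilde O(u)$.

Let $i\notin\mathcal B$. In passing from $Y$ to $Y^{(i)}$, the selected individuals stay lit and no new individual becomes lit. So the scan makes the same selections, and $J(Y^{(i)})=J(Y)$. Removing the members of a largest family that meet $Z_i$ leaves a valid family for $Y^{(i)}$. Hence
$$0\le f_a-f_a^{(i)}\le|Z_i\cap\mathcal W_a(Y)| .$$
By (4.3), $\sum_{i\notin\mathcal B}\|f-f^{(i)}\|^2\le2D\Delta_0\|f\|_1$. The same argument applies with $k-1$ samples, so the claim follows from (4.9). ∎

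**Claim 4.8.** *Let $M=kp|V_2|/(4n)$. W.h.p. there is an overflow or $\Gamma\ge M$.*

*Proof.* Call a sample $i$ *bright* if $x_i\in V_2$ and $x_i$ is lit under $Y$. All tests of $x_i$ are actually positive, so the expected number of bright samples is $4M$.

Given the samples, the brightness of $i$ depends only on the noise pairs of $T(x_i)$. Given $x_i$, another sample lies in a test of $T(x_i)$ with probability $\tilde O(1/k)$. So the number of bright samples has variance $\tilde O(M)$. As $M=\tilde\Omega(R_c)$, w.h.p. there are at least $2M$ of them.

Call $i$ *blocked* if $x_i\in V_2$ and $T(x_i)$ meets $J(Y^{(i)})$ or $\mathcal W_{a(x_i)}(Y^{(i)})$. Recall that $x_i$ is independent of $Y^{(i)}$. The set $J(Y^{(i)})$ is met with probability $\tilde O(u/k)$. For a target $a$ and a sensor $b$, at most $rn/k$ individuals $x\in V_2$ have $a(x)=a$ and $b\in T(x)$, by the choice of $V_2$. So by (4.9), the set $\mathcal W_{a(x_i)}(Y^{(i)})$ is met with probability at most $160N\Delta_0r/k$.

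The expected number of blocked samples is thus $\tilde O(u+rN)$. By Lemma 4.6 and $M\le k$,
$$rN=\frac{R_cN}{k\omega}=\tilde O\Big(\frac{M^2}{k\omega}\Big)=\tilde O(M/\omega).$$
Also $u=\tilde O(M/\omega)$. So w.h.p. only $o(M)$ samples are blocked or belong to $\mathcal B$.

Suppose that there is no overflow, and let $i\notin\mathcal B$ be bright and not blocked. Then $J(Y^{(i)})=J(Y)$. The largest family at $a(x_i)$ for $Y^{(i)}$ is still valid for $Y$, and we can add $x_i$ to it. Hence $i$ counts towards $\Gamma$. ∎

*Proof of Proposition 4.1.* By Sections 4.2 and 4.5, only the case of this subsection remains. Lemma 4.6 gives $\min\{M,M^2/N\}=\tilde\Omega(R_c)$, and $f$ is $N$-stable by Claim 4.7. Take the union of the overflow event and the set provided by Proposition 4.2. By (4.10) it has $Q$-probability at most $2e^{-u}$. By Claim 4.8 it contains $Y$ w.h.p. ∎

## Appendix A. Proof of Proposition 2.4

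We choose each test so that, given the past, it is actually negative with probability $\pi+O(k/n)$. Set aside an ordered *reserve* of $\lceil n/\ln n\rceil$ individuals, and let $\zeta=\ln^{-4}n$.

At a given step let $\mu$ be the posterior law of $S$. Call a $k$-set $S'$ *typical* if

- it has at most $2k/\ln n$ members in the reserve,
- it has at least $k/(4\ln n)$ members in the second half of the reserve, and
- $\mu(S')\le\exp(-(1-cC)k\Lambda/2)$.

Under any deterministic adaptive scheme, $S$ is typical at all steps with probability $1-\exp(-n^{\Omega(1)})$. The first two conditions follow from the Chernoff bound. For the third, note that $\mu(S)=e^{\imath-L}Q(Y)/P(Y)$, with all quantities computed from the past results. With the stated probability, Azuma's inequality gives $\imath\le mC+m^{0.9}$, and Markov's inequality gives $Q(Y)/P(Y)\le\exp(m^{0.9})$.

Consequently, with probability $1-\exp(-n^{\Omega(1)})$ the atypical sets have $\mu$-mass at most $1/n$ at all steps. If this ever fails, we use empty tests from then on. Otherwise we build the next test in two stages.

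*Coarse stage.* Call an individual *unlikely* if its posterior infection probability is at most $\zeta$. At most $k/\zeta$ individuals are not unlikely. So only $\exp(O(k\ln\ln n))$ typical sets contain no unlikely individual outside the reserve, and these sets have total mass $o(1)$. Add the unlikely individuals outside the reserve to the test one at a time. The posterior probability that the test is actually negative falls from $1$ to $o(1)$, in steps of at most $\zeta$. Stop when it lies in $[\pi,\pi+\zeta]$.

*Fine stage.* Now add members of the reserve that have not been tested before, in order. Under $\mu$ these individuals are exchangeable, even given the status of all other individuals. As long as the second half of the reserve is untouched, every typical set contains a $\Theta(k/n)$ fraction of them. So each added individual lowers the probability by $O(k/n)$, and $O(\zeta n/k)$ of them lower it by at least $\zeta$. We can therefore stop at a value $v_a=\pi+O(k/n)$.

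All $m$ tests together use $O(m\zeta n/k)=o(n/\ln n)$ members of the reserve, so its second half does remain untouched. Finally, $D_{\rm KL}(q_v\|q)=O((v-\pi)^2)$ uniformly in $v\in[0,1]$. With $v_a=1$ for empty tests, the chain rule gives
$$D_{\rm KL}(P\|Q)=\sum_a\mathbb E\,D_{\rm KL}(q_{v_a}\|q)=O(m(k/n)^2)+o(1).\qquad∎$$
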